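\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^\intercal}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fe}{\mathbf e}
\newcommand{\ff}{\mathbf f}
\newcommand{\fg}{\mathbf g}
\newcommand{\fr}{\mathbf r}
\newcommand{\fu}{\mathbf u}
\newcommand{\fv}{\mathbf v}
\newcommand{\fw}{\mathbf w}
\newcommand{\fx}{\mathbf x}
\newcommand{\fy}{\mathbf y}
\newcommand{\fz}{\mathbf z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\spn}{span}

\title{The Worst-Case Transfer Risk of Linear Distillation\\ for Every Angle Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

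\begin{document}
\maketitle

\begin{abstract}
In knowledge distillation, a student classifier is fitted to the soft outputs of a teacher. For linear classifiers, Phuong and Lampert bounded the student's risk in terms of the distribution of the angle between an input and the teacher's weight vector. Their bound need not tend to zero, and it comes without a lower bound. In this work, we determine the worst-case risk for every angle distribution and in every dimension larger than the sample size, up to universal constant factors in the risk and in the sample size. Our formula gives the exact order of the risk for polynomial angle distributions, improving both the earlier bound and what the best margin bounds provide. It also revises the three factors by which the success of distillation has been explained: \emph{data geometry} -- the worst-case risk has phase transitions at the margins $1/\sqrt2$ and $1/3$; \emph{optimization bias} -- the gradient-descent student can miss the minimax risk by a logarithmic factor, which is removed by discarding a random number of examples; and \emph{monotonicity} -- enlarging the training set can increase the expected risk by an unbounded factor.
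\end{abstract}

\section{Introduction}

In 2019, \citet{phuong19} gave a quantitative analysis of \emph{knowledge distillation} \citep{hinton14}, the practice of training a \emph{student} on the real-valued outputs of a \emph{teacher}. They showed that a linear student, trained on $n$ examples in dimension $d>n$, disagrees with a linear teacher with probability at most
\begin{equation}\label{eq:PL}
 p(\beta)+p(\pi/2-\beta)^n\qquad\text{for every }\beta\in[0,\pi/2].
\end{equation}
Here $p(\theta)$ is the probability that an input makes an unsigned angle of at least $\theta$ with the teacher's weight vector.

The proof of \eqref{eq:PL} uses only the best aligned training example. If well aligned inputs do not occur, the bound does not improve with $n$. General margin bounds use all examples, but they ignore that the student reproduces the teacher's outputs exactly, and they never fall below order $1/n$. Neither approach tells us how large the risk can really be for a given $p$.

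In this work, we answer that question. Our main results are the following. \textbf{1) We prove matching upper and lower bounds on the worst-case transfer risk, for every $p$ and all $d>n\geq 8$.} Both are given by one explicit functional of $p$, evaluated at sample sizes within a constant factor of each other. The lower bound is witnessed by distributions that have a density and whose angle distribution is exactly $p$. \textbf{2) We determine the best risk that any learner can guarantee from an upper bound $p$ on the angle distribution.} It can be smaller than the risk of distillation by a logarithmic factor, and it is attained by distilling from a randomly shortened training set.

\section{Related Work}

The closest work is that of \citet{phuong19}, whose Theorem~3 is \eqref{eq:PL}. \citet{ji20} observed that this bound can be vacuous in high dimension. For linearized networks they replaced it by $p(\pi/2-\bar\alpha_n)$, where $\bar\alpha_n$ is the realized angle between student and teacher, whose decay they studied empirically. Other analyses of distillation concern different settings, such as finite domains \citep{zhao24}, information-theoretic bounds \citep{li26} and optimization speed \citep{xie26}.

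Margin theory gives a second bound. On each training input the student's normalized margin is at least the teacher's. The optimal uniform margin bound of \citet{larsen25} therefore bounds the expected risk by a constant times
\begin{equation}\label{eq:LS}
 p(\beta)+\frac{\log(en\cos^2\beta)}{n\cos^2\beta}\qquad\text{whenever } n\cos^2\beta\geq1 .
\end{equation}
The matching lower bound \citep{gronlund20} shows that \emph{some} halfspace with a large training margin has a large risk. It does not address the halfspace that distillation selects, and the distinction matters: at margin $\gamma$, the hard-margin SVM on normalized inputs has risk $O((\gamma^{-2}+\log(1/\delta))/n)$ with probability $1-\delta$, without the logarithm in \eqref{eq:LS} \citep{hanneke26}.

We borrow several techniques. Lemma~\ref{lem:pb} is a version of the Gaussian PAC-Bayes argument \citep{langford02,mcallester03,catoni07}, applied to the difference between teacher and student. Coupon-collector constructions are an established way to show that a logarithm is necessary; see \citet{bousquet20} and, for least squares, \citet{vaskevicius20}. Theorem~\ref{thm:minimax} uses online-to-batch conversion by random stopping \citep{helmbold95} and the lower-bound scheme of \citet{ehrenfeucht89}. That learning curves need not be monotone is known in other settings \citep{loog19}. To our knowledge, the characterization in Theorem~\ref{thm:main} is new, as are the two lemmas that make it sharp (Lemmas~\ref{lem:safe} and~\ref{lem:smooth}).

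\section{Background: The Linear Model of Distillation}

A \emph{task} consists of an input distribution $P$ on $\R^d\setminus\{\mathbf 0\}$ and a teacher $\fx\mapsto\ind\{\fw_*\T\fx\geq0\}$ with $\fw_*\neq\mathbf 0$. The student receives i.i.d.\ inputs $\fx_1,\dots,\fx_n$ with soft labels $1/(1+\exp(-\fw_*\T\fx_i))$ and runs gradient flow on the cross-entropy loss, starting at zero. By Theorem~1 of \citet{phuong19}, if $P$ has a density then its weight vector converges almost surely to
\[
 \hat\fw_n=\text{the orthogonal projection of $\fw_*$ onto }\spn(\fx_1,\dots,\fx_n).
\]
This is the student to which \eqref{eq:PL} refers, and we take the projection as its definition for all $P$. Its \emph{expected transfer risk} is
\[
 R_n=\Pp\big[\ind\{\hat\fw_n\T\fx\geq0\}\neq\ind\{\fw_*\T\fx\geq0\}\big],
\]
where $\fx\sim P$ is independent of the training inputs. Rescaling the teacher does not change $R_n$, so we take $\norm{\fw_*}=1$.

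Let $\bar\alpha(\fx)=\arccos(|\fw_*\T\fx|/\norm{\fx})$. A \emph{profile} is a function $p(\theta)=\int_\theta^{\pi/2}\varphi$, where $\varphi$ is a probability density on $(0,\pi/2)$. If $d\geq2$ and $P$ has a density, then $\theta\mapsto\Pp[\bar\alpha(\fx)\geq\theta]$ is a profile, called the profile of the task. We study
\[
 W(p,n,d)=\sup\{R_n:\text{ tasks in $\R^d$ that have a density and profile $p$}\}.
\]
By definition, this is the best possible bound in terms of $p$, $n$ and $d$. It is zero for $n\geq d$. Our upper bounds hold for a wider class of tasks: we say that a task, with or without a density, is \emph{dominated by $p$} if $\Pp[\bar\alpha(\fx)\geq\theta]\leq p(\theta)$ for all $\theta$.

The letters $c,C$ denote positive universal constants that may change from line to line. Unless stated otherwise, $\asymp$ means equality up to such constants.

\section{Worst-Case Generalization of Linear Distillation}

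Section~\ref{sec:retain} describes how the student changes as examples are added. Section~\ref{sec:rate} states the main theorem and evaluates it for two classes of tasks. Sections~\ref{sec:upper} and~\ref{sec:lower} prove it.

\subsection{What Does the Student Retain?}\label{sec:retain}

In a task dominated by a profile, $\fw_*\T\fx\neq0$ almost surely. We rescale each input to $\fz=\fx/(\fw_*\T\fx)$. This leaves the data span unchanged and gives $\fw_*\T\fz=1$ and $\norm{\fz}=\sec\bar\alpha(\fx)$. Write $\fr_j=\fw_*-\hat\fw_j$ for the \emph{residual} after $j$ examples.

\begin{lemma}[Residuals]\label{lem:basic}
For every $j\geq1$:
\begin{enumerate}
\item[(a)] If $\hat\fw_j$ misclassifies $\fx$, then $\fr_j\T\fz\geq1$. If $\fr_j\T\fz>1$, then it misclassifies $\fx$.
\item[(b)] $\norm{\fr_j}\leq\sin\bar\alpha(\fx_i)$ for all $i\leq j$.
\item[(c)] $\norm{\fr_j}^2-\norm{\fr_{j+1}}^2\geq(\fr_j\T\fz_{j+1})^2/\norm{\fz_{j+1}}^2$.
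\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\hat\fw_j\T\fz=1-\fr_j\T\fz$. For (b), $\norm{\fr_j}$ is the distance from $\fw_*$ to a subspace containing $\fx_i$. For (c), the vector $\fr_j-\fr_{j+1}$ is orthogonal to $\fr_{j+1}$, and its inner product with $\fz_{j+1}$ is $\fr_j\T\fz_{j+1}$. Apply Pythagoras and Cauchy--Schwarz.
\end{proof}

Parts (a) and (b) are the ingredients of \eqref{eq:PL}. To go further, we ask whether a prediction that is accurate now can be spoiled by later examples. The answer depends on the quantity
\begin{equation}\label{eq:k}
 k(\theta,\beta)=\tfrac14\sin^2\theta\,(\tan^2\beta-\tan^2\theta)=\tfrac14(\sin^2\theta\sec^2\beta-\tan^2\theta),
 \qquad \theta,\beta\in[0,\pi/2).
\end{equation}

\begin{lemma}[Retention]\label{lem:safe}
Let $\norm{\fr_j}=\sin\theta$, $\fw_*\T\fz=1$ and $\norm{\fz}\leq\sec\beta$, where $\theta,\beta\in[0,\pi/2)$. Suppose that for some $\eta\in(0,1]$,
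\[
 k(\theta,\beta)\leq1-\eta,\qquad \sin^2\theta\sec^2\beta\leq10,\qquad |\fr_j\T\fz|\leq\eta/10 .
\]
Then $\fr_n\T\fz<1$ for all $n\geq j$, whatever the later examples are.
\end{lemma}
\begin{proof}
Put $\fv=\fr_n-\fr_j/2$ and $s=\fr_j\T\fz$. Since $\fr_n$ is an orthogonal projection of $\fr_j$, we have $\fr_n\T\fr_j=\norm{\fr_n}^2$, and hence $\norm{\fv}=\frac12\sin\theta$. Moreover, $\fv$ is orthogonal to $\hat\fw_j$, which has norm $\cos\theta$ and satisfies $\hat\fw_j\T\fz=1-s$. Cauchy--Schwarz in the orthogonal complement of $\hat\fw_j$ gives
\begin{align*}
 (\fv\T\fz)^2&\leq\tfrac14\sin^2\theta\,\big(\sec^2\beta-(1-s)^2\sec^2\theta\big)
 =(1-s)^2k(\theta,\beta)+\tfrac14(2s-s^2)\sin^2\theta\sec^2\beta\\
 &\leq(1+3|s|)(1-\eta)+5|s|\leq1-\eta+8|s| .
\end{align*}
Thus $\fr_n\T\fz=s/2+\fv\T\fz\leq1-\eta/2+\frac92|s|<1$.
\end{proof}

\subsection{How Large Can the Transfer Risk Be?}\label{sec:rate}

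Our formula ranges over pairs of angles in
\[
 D=\{(\theta,\beta):0<\theta\leq\beta<\pi/2,\ \theta+\beta\geq\pi/2\}.
\]
One can think of $\theta$ as the angle of the best training input and of $\beta$ as the angle of a difficult test input. Since $4k(\theta,\beta)\leq\tan^2\theta\tan^2\beta$,
\begin{equation}\label{eq:inD}
 k(\theta,\beta)\geq1/4\quad\Longrightarrow\quad(\theta,\beta)\in D .
\end{equation}
For $k,M\geq0$ and $t>0$, define
\begin{align}
 F(k,M)&=\begin{cases}
 \log\big(1+\min\{M,\frac1{1-k}\}\big),&k<1,\\[2pt]
 k\log(1+M/k),&k\geq1,
 \end{cases}\notag\\
 \Phi_p(t)&=\frac1t\sup_{(\theta,\beta)\in D}p(\theta)^t\,F\big(k(\theta,\beta),\,t\,p(\beta)\big).\label{eq:Phi}
\end{align}
The function $F$ is continuous and nondecreasing in both arguments. It is concave in $M$ and vanishes at $M=0$. We will use that
\begin{equation}\label{eq:F}
 M\mapsto F(k,M)/M\text{ is nonincreasing},\qquad \tfrac12\min\{1,M\}\leq F(k,M)\leq M .
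\end{equation}

\begin{theorem}[Worst-case transfer risk of linear distillation]\label{thm:main}
There are universal constants $c,C>0$ such that for every profile $p$, all $d>n\geq8$ and all $\varepsilon\in[4/n,1/2]$,
\[
 c\,\Phi_p(n+1)\ \leq\ W(p,n,d)\ \leq\ C\varepsilon^{-2}\,\Phi_p\big((1-\varepsilon)n\big).
\]
The upper bound holds for the risk $R_n$ of every task dominated by $p$.
\end{theorem}

In particular, $W(p,n,d)$ lies between $c\,\Phi_p(n+1)$ and $C\,\Phi_p(n/2)$. Neither side depends on $d$, so the full lower bound already holds at $d=n+1$, one example before the risk drops to zero.

To compare with \eqref{eq:PL}, fix $\beta_0\in[0,\pi/2]$. Every $(\theta,\beta)\in D$ has $\beta\geq\beta_0$ or $\theta\geq\pi/2-\beta_0$. Hence, by \eqref{eq:F},
\[
 \Phi_p(n)\leq\max\{p(\beta_0),\,p(\pi/2-\beta_0)^n\}.
\]
The gap can be large. If $p(\theta_0)=1$ and $p(\pi/2-\theta_0)>0$ for some $\theta_0$, then \eqref{eq:PL} is at least $p(\pi/2-\theta_0)$ for all $n$ and $\beta$. In contrast, $\Phi_p(n)\to0$ for \emph{every} profile: for any $\beta_0<\pi/2$, the pairs with $\beta\geq\beta_0$ contribute at most $p(\beta_0)$, and the others have bounded $k$ and contribute $O(\log n/n)$.

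We first evaluate the theorem on the two classes of tasks considered by \citet{phuong19}.

\medskip\noindent\textbf{The margin case.}
A task has \emph{margin} $\gamma\in(0,1)$ if $|\fw_*\T\fx|\geq\gamma\norm{\fx}$ almost surely.

\begin{corollary}[Worst-case risk at a given margin]\label{cor:margin}
Let $d>n\geq8$. The supremum of $R_n$ over tasks in $\R^d$ with a density and margin $\gamma$ is zero if $\gamma\geq1/\sqrt2$. Otherwise, up to universal constant factors, it equals
\[
 \frac1n\log\Big(1+\min\Big\{n,\frac1{3\gamma-1}\Big\}\Big)\quad\text{if }\ \frac13<\gamma<\frac1{\sqrt2},
 \qquad\qquad
 \frac{\log(1+\gamma^2n)}{\gamma^2n}\quad\text{if }\ \gamma\leq\frac13 .
\]
\end{corollary}
\begin{proof}
The profiles in question are those vanishing at $\beta_0=\arccos\gamma$. For every $\beta<\beta_0$, one of them has $p(\beta)=1$. So the supremum of $t\Phi_p(t)$ over these profiles is the supremum of $F(k(\theta,\beta),t)$ over $(\theta,\beta)\in D$ with $\beta<\beta_0$, or zero if there is no such pair. There is none exactly when $\beta_0\leq\pi/4$.

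Let $\beta_0>\pi/4$ and $t\geq1$. The maximum of $k(\cdot,\beta)$ is $(\sec\beta-1)^2/4$, attained at $\cos^2\theta=\cos\beta$. Put $k_\gamma=(1/\gamma-1)^2/4$. If $k_\gamma>1/4$, the supremum equals $F(k_\gamma,t)$, by \eqref{eq:inD} and continuity. If $k_\gamma\leq1/4$, both the supremum and $F(k_\gamma,t)$ lie in $[\log2,\log(7/3)]$. Theorem~\ref{thm:main} with $\varepsilon=1/2$ now shows that the worst-case risk is of order $F(k_\gamma,n)/n$. Finally, $1-k_\gamma=(3\gamma-1)(1+\gamma)/(4\gamma^2)$, and $k_\gamma\asymp\gamma^{-2}$ for $\gamma\leq1/3$.
\end{proof}

The value zero also follows from \eqref{eq:PL}, and the upper bound for $\gamma\leq1/3$ from \eqref{eq:LS}. The corollary shows that distillation really incurs the logarithm in that range, and that at any fixed larger margin it does not.

\medskip\noindent\textbf{The polynomial case.}
Next, we consider profiles that vanish polynomially at the decision boundary.

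\begin{corollary}[Worst-case risk for polynomial profiles]\label{cor:poly}
Let $p(\theta)=\min\{1,A(1-2\theta/\pi)^\kappa\}$ with $A\geq1$ and $\kappa>0$. For $d>n\geq8$, with constants depending only on $A$ and $\kappa$,
\[
 W(p,n,d)\asymp\begin{cases}
 n^{-\kappa},&A=1,\ \kappa\geq1,\\
 n^{-3\kappa/(\kappa+2)},&A=1,\ \kappa<1,\\
 n^{-\kappa/(\kappa+2)},&A>1 .
 \end{cases}
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to establish these orders for $\Phi_p(t)$ as $t\to\infty$. Constants in this proof depend on $A$ and $\kappa$. Write $s=\pi/2-\beta$. On $D$ we have $s\leq\theta$, $1+k\leq2\theta^2/s^2$ and $p(\beta)\asymp s^\kappa$. With $\tau=2/(\kappa+2)$, the inequality $\log(1+x)\leq x^\tau/\tau$ gives $F(k,M)\leq F(1+k,M)\leq(1+k)^{1-\tau}M^\tau/\tau$. Together with $F(k,M)\leq M$, this yields
\[
 F(k,tp(\beta))/t=O\big(\min\{\theta^\kappa,(\theta^2/t)^{\kappa/(\kappa+2)}\}\big).
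\]
This proves the upper bound for $A>1$. For $A=1$, multiply by $p(\theta)^t\leq e^{-2\kappa t\theta/\pi}$ and maximize over $\theta$.

For the lower bounds, in the three cases take respectively
\[
 (\theta,s)=(t^{-1},t^{-1}),\qquad(t^{-1},t^{-3/(\kappa+2)}),\qquad(\theta_0,t^{-1/(\kappa+2)}),
\]
where $\theta_0>0$ is fixed with $p(\theta_0)=1$. For large $t$, the corresponding pair $(\theta,\beta)$ lies in $D$ and $p(\theta)^t\asymp1$. In the first case $tp(\beta)=O(1)$, and in the other two $k\asymp tp(\beta)\to\infty$. In all cases $F(k,tp(\beta))/t\asymp p(\beta)\asymp s^\kappa$.
\end{proof}

For $A=1$, Corollary~2 of \citet{phuong19} gives the rate $(\log n/n)^\kappa$. We remove the logarithm, and for $\kappa<1$ we improve the exponent. For $A>1$, we remove the logarithm from the rate $(\log n/n)^{\kappa/(\kappa+2)}$ given by \eqref{eq:LS}. The earlier corollary is stated with a general prefactor, but its proof treats the prefactor $1$. Our lower bound shows that its rate does not extend to any $A>1$.

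\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{sec:upper}

We split the training set into three blocks. The first makes the residual short. The second, through Lemma~\ref{lem:safe}, confines all possible errors to a small set. The third controls the errors within that set by the following lemma, which is proved in Appendix~\ref{app:pb}.

\begin{lemma}[Vectors orthogonal to a sample]\label{lem:pb}
Let $\fy,\fy_1,\dots,\fy_h$ be i.i.d.\ in $\R^d$. Let $\fr$ be a random vector with $\norm{\fr}\leq1$ and $\fr\T\fy_i=0$ for all $i$, such that $\fy$ is independent of $(\fr,\fy_1,\dots,\fy_h)$. Then for every $\lambda>0$, with the convention $e^{-\lambda/0}=0$,
\[
 \Pp[\fr\T\fy\geq1]\leq4\lambda/h+4\,\E\, e^{-\lambda/\norm{\fy}^2}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound]
Fix a task dominated by $p$. By stochastic domination, we can attach to each input a \emph{mark} $a\geq\bar\alpha(\fx)$ with $\Pp[a\geq\theta]=p(\theta)$, so that the marked inputs are i.i.d. We write $a_i$ for the training marks and $a$ for the test mark. Set
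\[
 t=(1-\varepsilon)n,\qquad h=\lfloor\varepsilon n/4\rfloor,\qquad n_1=n-2h,\qquad\Theta=\min_{i\leq n_1}a_i,\qquad\rho=\sin\Theta .
\]
Then $h\geq\varepsilon n/8$ and $n_1-t\geq\varepsilon n/2\geq2$. By Lemma~\ref{lem:basic}(b), $\norm{\fr_j}\leq\rho$ for all $j\geq n_1$.

\emph{Step 1: Reduction to a conditional bound.} Define
\[
 \psi=\sup\{F(k(\theta,\beta),np(\beta)):(\theta,\beta)\in D,\ \theta\leq\Theta\}\leq n .
\]
By \eqref{eq:F}, $\psi/n\leq p(\Theta)^{-t}\Phi_p(t)$. As $p(\Theta)$ is the maximum of $n_1$ independent uniform variables on $[0,1]$,
\begin{equation}\label{eq:Epsi}
 \frac{\E\psi}{n}\leq\frac{n_1}{n_1-t}\,\Phi_p(t)\leq\frac2\varepsilon\,\Phi_p(t).
\end{equation}
By Lemma~\ref{lem:basic}(a), an error requires $\rho\sec a\geq1$, that is, $a+\Theta\geq\pi/2$. An error with $a<\pi/4$ thus requires $\Theta>\pi/4$. With $p_0=p(\pi/4)$, it has probability at most
\[
 (1-p_0)p_0^{n_1}\leq p_0^t\min\Big\{p_0,\frac2{\varepsilon n}\Big\}\leq\frac4\varepsilon\,\Phi_p(t),
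\]
where the last step uses $(\pi/4,\pi/4)\in D$ and \eqref{eq:F}.

From now on we condition on the first $n_1$ marked inputs. By \eqref{eq:Epsi}, it suffices to show that an error with $a\geq\pi/4$ has conditional probability at most $C\psi/h$. Such an error has $a\geq b:=\max\{\pi/4,\pi/2-\Theta\}$. The pair $(\pi/2-b,b)$ is admissible in the definition of $\psi$, so $\psi\geq F(0,np(b))$. If $np(b)\leq1$, this gives $p(b)\leq2\psi/n$ and we are done. We may therefore assume $np(b)>1$, and then $\psi\geq\log2$.

\emph{Step 2: Tail bounds.} Let $K(\beta)=\max_{0\leq\theta\leq\Theta}k(\theta,\beta)$. This function is continuous, nondecreasing and unbounded on $[0,\pi/2)$, with $K(0)=0$. Taking $\theta=\min\{\Theta,\pi/4\}$ in \eqref{eq:k} gives $4K(\beta)\geq\frac12\rho^2\sec^2\beta-1$. Hence
\begin{equation}\label{eq:norm}
 \rho^2\norm{\fz}^2\leq\rho^2\sec^2a\leq10\max\{1,K(a)\}.
\end{equation}
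For $s\geq1/4$, let $\beta_s$ be the smallest solution of $K(\beta)=s$, and put $N(s)=n\,\Pp[K(a)\geq s]=np(\beta_s)$. By \eqref{eq:inD}, a maximizer $\theta$ in the definition of $K(\beta_s)$ satisfies $(\theta,\beta_s)\in D$. Therefore
\begin{equation}\label{eq:tail}
 F(s,N(s))\leq\psi\qquad\text{for all }s\geq1/4 .
\end{equation}
Set $\eta=e^{-\psi}\leq1/2$. Inserting the two cases of $F$ into \eqref{eq:tail} yields
\begin{equation}\label{eq:tails}
 N(1-\eta)\leq e^\psi,\qquad N(s)\leq s\,(e^{\psi/s}-1)\quad\text{for }s\geq1 .
\end{equation}

\emph{Step 3: Confining the errors.} Let $U$ be the set of marked inputs with $K(a)<1-\eta$ and $|\fr_j\T\fz|>\eta/10$ for all $n_1\leq j<n_1+h$. Let $B=U\cup\{K(a)\geq1-\eta\}$. Both sets are determined by the first $n_1+h$ examples. We write $P(U)$ and $P(B)$ for their probabilities under a fresh marked input.

For $j\geq n_1$ we have $\norm{\fr_j}=\sin\theta_j$ with $\theta_j\leq\Theta$, so $k(\theta_j,a)\leq K(a)$. By \eqref{eq:norm}, a marked input outside $B$ satisfies the hypotheses of Lemma~\ref{lem:safe}, with $\beta=a$, for some $j$. Hence every error of $\hat\fw_n$ lies in $B$.

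On $U$, inequality \eqref{eq:norm} gives $(\fr_j\T\fz)^2/\norm{\fz}^2\geq\eta^2\rho^2/1000$ for each of the $h$ indices $j$. The pairs $(\fr_j,\fz_{j+1})$ and $(\fr_j,\fz)$ have the same law, so summing Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:telescope}
 \rho^2\geq\sum_{j=n_1}^{n_1+h-1}\E\,\frac{(\fr_j\T\fz)^2}{\norm{\fz}^2}.
\end{equation}
It follows that $\E P(U)\leq1000/(h\eta^2)$. With \eqref{eq:tails}, we obtain $\E P(B)\leq1001\,e^{2\psi}/h$.

\emph{Step 4: Errors within $B$.} Condition also on the second block. Apply Lemma~\ref{lem:pb} to the last $h$ examples, with $\fy=\rho\,\fz\,\ind_B$, $\fr=\fr_n/\rho$ and $\lambda=20\psi$. Every error satisfies $\fr\T\fy\geq1$. By \eqref{eq:norm},
\[
 e^{-\lambda/\norm{\fy}^2}\leq\ind_B\,e^{-2\psi/\max\{1,K(a)\}}
 \leq e^{-2\psi}\ind_B+\int_1^\infty\ind\{K(a)\geq s\}\,\frac{2\psi}{s^2}\,e^{-2\psi/s}\,ds .
\]
Average over the test input and the second block, use \eqref{eq:tails}, and substitute $x=\psi/s$:
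\[
 \E\,e^{-\lambda/\norm{\fy}^2}\leq\frac{1001}h+\frac{2\psi}n\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=\frac{1001}h+\frac{2\psi\log2}n .
\]
The error probability given the first block is thus at most $(86\psi+4004)/h$. Since $\psi\geq\log2$, this is at most $C\psi/h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{sec:lower}

Our hard tasks consist of one common input and several rare ones. Such a task has no density, and an arbitrarily small perturbation can change the data span completely. The next lemma, proved in Appendix~\ref{app:smooth}, shows that this effect can be steered: a suitable perturbation produces exactly the profile $p$, and makes the residual point along a Gaussian direction whose covariance we choose.

\begin{lemma}[From finite configurations to densities]\label{lem:smooth}
Let $d>n$, $(\theta,\beta)\in D$, $1\leq m\leq n-2$ and $0<q\leq p(\beta)/m$. Let $\cE\subseteq\R^d$ be a subspace of dimension at most $n$ that contains the unit vector $\fw_*$, and let $\Sigma$ be positive definite on $\cE$. Let $\fv_0,\dots,\fv_m\in\cE$ satisfy $\norm{\fv_0}\leq\sec\theta$, and $\fw_*\T\fv_j=1$ and $\norm{\fv_j}\leq\sec\beta$ for all $j$.

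Draw $n$ of these vectors independently, each of $\fv_1,\dots,\fv_m$ with probability $q$ and $\fv_0$ with probability $1-mq$. Let $\cN$ be the orthogonal complement in $\cE$ of the vectors drawn. Draw $\fg\in\cN$ with density proportional to $\exp(-\fg\T\Sigma\fg/2)$, and let $\fr$ be the projection of $\fw_*$ onto $\R\fg$, with $\fr=\mathbf 0$ if $\cN=\{\mathbf 0\}$. Then
\[
 W(p,n,d)\geq\frac{p(\theta)^{n+1}}n\,Q,\qquad\text{where}\quad Q=nq\sum_{j=1}^m\Pp[\fr\T\fv_j>1].
\]
\end{lemma}

\begin{proof}[Proof of the lower bound]
Fix $(\theta,\beta)\in D$, and write $k=k(\theta,\beta)$ and $M=np(\beta)$. By \eqref{eq:F}, it suffices to show $W(p,n,d)\geq c\,p(\theta)^{n+1}F(k,M)/n$. We may assume $M>0$ and, by continuity, $\theta+\beta>\pi/2$. We will find a configuration with $Q\geq cF(k,M)$.

Take orthonormal vectors $\fu,\ff$, and set $\fw_*=\cos\theta\,\fu+\sin\theta\,\ff$ and $\fv_0=\sec\theta\,\fu$. Definition \eqref{eq:k} can be rewritten as
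\begin{equation}\label{eq:sec}
 \sec^2\beta=\sec^2\theta+4k\csc^2\theta .
\end{equation}
We will use that $q\leq-\log(1-q)$, and that $-\log(1-q)\leq2q$ for $q\leq1/2$. In the first two configurations, $\Sigma$ is the identity.

\emph{Configuration 1: One rare input.} Let $\cE=\spn(\fu,\ff)$, $m=1$, $q=\min\{1,M\}/n$ and
\[
 \fv_1=\sec\beta\,\big(\cos(\theta+\beta)\,\fu+\sin(\theta+\beta)\,\ff\big).
\]
With probability $(1-q)^n\geq1/4$, only $\fv_0$ is drawn. Then $\fr=\sin\theta\,\ff$ and $\fr\T\fv_1=1-\cos\theta\;\fu\T\fv_1>1$. Hence $Q\geq\frac14\min\{1,M\}$.

\emph{Configuration 2: One missing vertex of a simplex.} Let $M'=\min\{M,1/(1-k)\}$ if $k<1$, and $M'=M$ otherwise. Suppose $M'\geq9$, and set $m=\lfloor\sqrt{M'}\rfloor$. Then $3\leq m\leq n-2$ and $k\geq1-1/m$. Let $\ff_1,\dots,\ff_m$ be unit vectors orthogonal to $\fu$ and $\ff$, with $\ff_i\T\ff_j=-1/(m-1)$ for $i\neq j$. They span a space of dimension $m-1$, and any $m-1$ of them form a basis of it. Let $\cE=\spn(\fu,\ff,\ff_1,\dots,\ff_m)$ and
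\[
 \fv_j=(1-\tau)\fv_0+\tau\csc\theta\,\big(\ff+(m-1)\ff_j\big).
\]
Then $\fw_*\T\fv_j=1$. At $\tau=2/m$, equation \eqref{eq:sec} gives
\[
 \norm{\fv_j}^2=(1-\tau)^2\sec^2\theta+4\,\frac{1+(m-1)^2}{m^2}\csc^2\theta<\sec^2\theta+4\Big(1-\frac1m\Big)\csc^2\theta\leq\sec^2\beta .
\]
So we can fix $\tau>2/m$ with $\norm{\fv_j}\leq\sec\beta$. If $j\geq1$ and $\fv_j$ is the only vector not drawn, then $\cN=\R(\ff+\ff_j)$. In that case $\fr=\frac12\sin\theta\,(\ff+\ff_j)$ and $\fr\T\fv_j=\tau m/2>1$.

Define $q$ by $(1-q)^n=1/(2m)$. Then $(m+1)nq\leq(m+1)\log(2m)\leq m^2\leq M$. Thus $q$ is admissible, $q\leq1/4$, and $\fv_0$ has probability at least $q$. Given that $\fv_j$ is not drawn, each of the other $m$ vectors is missing with probability at most $1/(2m)$. So $\fv_j$ is the only missing vector with probability at least $1/(4m)$. Since $4m^2\geq1+M'$,
\[
 Q\geq\frac{nq}4\geq\frac{\log(2m)}8\geq\frac{\log(1+M')}{16}.
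\]

If instead $M'<9$, then $\log(1+M')\leq3\min\{1,M\}$ and Configuration~1 applies. So one of the two configurations always gives $Q\geq c\log(1+M')=cF(\min\{k,1\},M)$. This settles the case $k\leq40$, because $F(k,M)\leq kF(1,M)$ for $k\geq1$. Configuration~1 also settles the case $M\leq40$, because $F(k,M)\leq M$.

\emph{Configuration 3: Many missing inputs.} Suppose $k,M\geq40$. Set $\ell=\min\{k,M\}/40\geq1$, $x=M/\ell\geq40$ and $m=\lfloor\sqrt{\ell M}\rfloor\leq n/6$. Then
\[
 (1+x)^{1/4}\leq\sqrt x-1\leq m/\ell\leq\sqrt x .
\]
Define $q$ by $(1-q)^n=\ell/m$. We have $mnq\leq M(\log\sqrt x)/\sqrt x\leq M/2$. Thus $q$ is admissible, $mq\leq1/2$, and $nq\geq\frac18\log(1+x)$.

Let $\fe_1,\dots,\fe_m$ be orthonormal and orthogonal to $\fu$ and $\ff$. Let $\cE$ be the span of these $m+2$ vectors, and put
\[
 \fv_j=\fv_0+2\sqrt k\,\csc\theta\,\fe_j .
\]
Then $\fw_*\T\fv_j=1$, and $\norm{\fv_j}=\sec\beta$ by \eqref{eq:sec}. Let $\Sigma\ff=\ff/\ell$, and let $\Sigma$ be the identity on the complement of $\ff$.

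Let $S\subseteq\{1,\dots,m\}$ index the rare vectors that are not drawn. Let $g_0,\dots,g_m$ be independent standard Gaussians, independent of the draws. If $\fv_0$ is drawn, then $\cN=\spn(\ff,\fe_i:i\in S)$, and we may take $\fg=\sqrt\ell\,g_0\ff+\sum_{i\in S}g_i\fe_i$. For $j\in S$ this gives
\[
 \fr\T\fv_j=\frac{2\sqrt{k\ell}\;g_0\,g_j}{\ell g_0^2+g_j^2+Y},\qquad Y=\sum_{i\in S\setminus\{j\}}g_i^2 .
\]
Condition on $j\in S$, an event of probability $\ell/m$. Each other index then lies in $S$ with probability at most $\ell/m$, so $Y$ has mean at most $\ell$. Also, $\fv_0$ is missing with probability at most $2^{-n}$. Hence, with probability at least $1/2$, $\fv_0$ is drawn and $Y\leq4\ell$. Independently, $g_0,g_j\in[1,2]$ with probability at least $1/64$. When all of this happens,
\[
 \fr\T\fv_j\geq\frac{2\sqrt{k\ell}}{12\ell}\geq\frac{\sqrt{40}}6>1 .
\]
Therefore $Q\geq nq\ell/128\geq\ell\log(1+M/\ell)/1024$. Finally, $\ell\log(1+M/\ell)\geq F(k,M)/40$. For $k\leq M$ this holds because $\ell=k/40$, and for $k>M$ because $\ell=M/40$ and $F(k,M)\leq M$.
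\end{proof}

\section{What Limits Distillation?}

\citet{phuong19} attribute the success of distillation to data geometry, optimization bias and monotonicity. With matching bounds available, we can say more precisely what each of them provides.

\subsection{Data Geometry}

Formula \eqref{eq:Phi} separates the roles of the two ends of the profile. Well aligned inputs shorten the residual, and $p(\theta)^n$ is the probability of seeing none with angle below $\theta$. Inputs near the decision boundary are the ones at risk, and about $np(\beta)$ of them appear in the training set. The quantity $k(\theta,\beta)$ links the two ends. For $k$ below $1$, an accurately predicted input stays correctly classified (Lemma~\ref{lem:safe}). From $k=1$ on, the residual can concentrate on whichever rare inputs happen to be missing, and can misclassify on the order of $k$ of them at once. This is the source of the logarithm and of the transition at margin $1/3$.

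\subsection{Optimization Bias}

At any fixed margin $\gamma\leq1/3$, Corollary~\ref{cor:margin} gives a worst-case risk of order $\log n/n$. The SVM achieves order $1/n$ from hard labels alone. So the solution selected by gradient descent is not minimax optimal. The optimal risk is described by
\[
 \Psi_p(t)=\frac1t\sup_{(\theta,\beta)\in D}p(\theta)^t\min\{1+k(\theta,\beta),\,t\,p(\beta)\}.
\]

\begin{theorem}[Minimax transfer risk]\label{thm:minimax}
Let $p,n,d,\varepsilon$ be as in Theorem~\ref{thm:main}, and let $h=\lfloor\varepsilon n/4\rfloor$.
\begin{enumerate}
\item[(a)] Draw $J$ uniformly from $\{n-2h,\dots,n-h-1\}$, independently of the data, and distill from the first $J$ examples. On every task dominated by $p$, the expected transfer risk is at most $C\varepsilon^{-2}\Psi_p((1-\varepsilon)n)$.
\item[(b)] Every learner that maps $n$ soft-labelled examples to a classifier, possibly at random and with knowledge of $p$, has expected transfer risk at least $c\,\Psi_p(n+1)$ on some task in $\R^d$ dominated by $p$.
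\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Unlike the hard tasks of Theorem~\ref{thm:main}, those in (b) are finitely supported. The student in (a) does not need to know $p$. Since $F(k,M)\leq\min\{M,(1+k)\log(1+M)\}$, we have $\Phi_p(t)\leq\Psi_p(t)\log(1+t)$ for $t\geq2$. Thus, up to the constant factor in the sample size, ordinary distillation never loses more than a logarithm.

\subsection{Monotonicity}

The angle between student and teacher cannot increase when examples are added \citep[Lemma~1]{phuong19}. That paper uses the angle as a proxy for the risk and asserts that the expected risk is monotone as well. The latter assertion fails, even by an unbounded factor.

\begin{corollary}[More data can increase the risk]
For all $d>n\geq8$, there are a task in $\R^d$ with a density and margin $1/3$, and an integer $j\in[3n/4,n)$, such that $R_j\leq C/n$ and $R_n\geq c\log n/n$.
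\end{corollary}
\begin{proof}
Corollary~\ref{cor:margin} provides such a task with $R_n\geq c\log n/n$. For its profile, $k(\theta,\beta)\leq1$ whenever $p(\beta)>0$, so $\Psi_p(n/2)\leq4/n$. By Theorem~\ref{thm:minimax}(a) with $\varepsilon=1/2$, some value $j$ of $J$ has $R_j\leq C/n$.
\end{proof}

\section{Conclusion}

We have determined how much the angle distribution says about the transfer risk of linear distillation. We obtained a)~\emph{one formula that bounds the worst-case risk from above and below for every profile}, b)~\emph{the exact rates for margin and polynomial tasks}, and c)~\emph{the minimax risk, together with a simple student that attains it}.

These results concern the worst case, and the hard tasks depend on $n$. A particular task can be much easier than its profile suggests, for example when its inputs lie near a low-dimensional subspace. We have also not optimized the constants, so \eqref{eq:PL} may be numerically smaller in ranges where it is already nearly tight. Sharp constants, and a comparable characterization for nonlinear students, remain open.

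\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:pb}}\label{app:pb}

For $\fv\in\R^d$, put
\[
 L(\fv)=\Pp[\fv\T\fy\geq1],\qquad\Delta(\fv)=\frac h2L(\fv)-\sum_{i=1}^h\ind\{\fv\T\fy_i\geq1\}.
\]
Since $1-(1-e^{-1})L(\fv)\leq e^{-L(\fv)/2}$, we have $\E e^{\Delta(\fv)}\leq1$ for every fixed $\fv$. Let $\mu_\fr$ be the Gaussian measure with mean $\fr$ and covariance $\mathbf I/(2\lambda)$. Then $\mathrm{KL}(\mu_\fr\,\|\,\mu_{\mathbf 0})=\lambda\norm{\fr}^2\leq\lambda$. The Donsker--Varadhan inequality, followed by Jensen's inequality, gives
\[
 \E\int\Delta\,d\mu_\fr\leq\lambda+\E\log\int e^\Delta\,d\mu_{\mathbf 0}\leq\lambda .
\]
If $\fr\T\fy\geq1$, then by symmetry $\mu_\fr\{\fv:\fv\T\fy\geq1\}\geq1/2$. Hence $\E\int L\,d\mu_\fr\geq\frac12\Pp[\fr\T\fy\geq1]$. Since $\fr\T\fy_i=0$, the Gaussian tail bound gives $\mu_\fr\{\fv:\fv\T\fy_i\geq1\}\leq e^{-\lambda/\norm{\fy_i}^2}$. Combining these facts,
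\[
 \frac h4\,\Pp[\fr\T\fy\geq1]-h\,\E\,e^{-\lambda/\norm{\fy}^2}\leq\lambda ,
\]
which is the claim. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We construct tasks indexed by $\delta,L>0$, and then let $\delta\to0$ and $L\to\infty$ in that order. Decompose $\R^d$ orthogonally as $H\oplus\R\fe\oplus H'$, where $\cE\subseteq H$, $\dim H=n$ and $\norm{\fe}=1$. The space $H'$ is trivial if $d=n+1$. Let $\Sigma_L$ be the operator on $H$ that equals $\Sigma$ on $\cE$ and $L$ times the identity on $H\cap\cE^\perp$.

\medskip\noindent\emph{The tasks.}
Draw an angle $a$ with $\Pp[a\geq\cdot\,]=p$, together with a vector $\fz$, as follows. If $a\leq\theta$, let $\fz=\fw_*$. Conditionally on $a>\theta$, let $\fz$ have the law on $\fv_0,\dots,\fv_m$ given in the lemma, coupled with $a$ so that a rare vector is chosen only if $a>\beta$. This is possible because $p(\theta)mq\leq p(\beta)$. Almost surely, $\norm{\fz}<\sec a$.

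Independently, draw a centred Gaussian $\zeta\in H$ with covariance $\Sigma_L$ and a standard Gaussian $\zeta'\in H'$. Put $\fx'=\fz+\delta\zeta+\delta^2\zeta'$. If $\bar\alpha(\fx')<a$, the input is
\[
 \fx=\fx'+\xi^\delta\fe,\qquad\xi^\delta=\big((\fw_*\T\fx')^2\sec^2a-\norm{\fx'}^2\big)^{1/2}.
\]
Otherwise, the input is an independent standard Gaussian scalar times a uniformly random unit vector at angle $a$ with $\fw_*$.

In both cases $\bar\alpha(\fx)=a$, so the profile is exactly $p$. The input also has a density. In the first case, given any of the finitely many values of $\fz$, the pair $(\fx',a)$ has a joint density on $\fe^\perp\times(0,\pi/2)$, and $a\mapsto\xi^\delta$ is a diffeomorphism from $(\bar\alpha(\fx'),\pi/2)$ onto $(0,\infty)$. In the second case, absolute continuity follows from polar coordinates. So the risk of this task is at most $W(p,n,d)$.

We use the same underlying random variables for all $\delta$. Almost surely, the first case applies for all small $\delta$, and
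\[
 \xi^\delta\to\xi:=(\sec^2a-\norm{\fz}^2)^{1/2},\qquad\fx\to\fz+\xi\fe\qquad\text{as }\delta\to0 .
\]

\medskip\noindent\emph{The limit of the data span.}
Condition on the event that all $n$ training angles exceed $\theta$, which has probability $p(\theta)^n$. The vectors $\fz_1,\dots,\fz_n$ are then distributed as the draws in the lemma. Let $Z$ be their span and $s=\dim Z$. Since $m+1<n$, two of them coincide; relabel so that $\fz_1=\fz_2$. Almost surely $\xi_1\neq\xi_2$. The vectors $\fz_i+\xi_i\fe$ therefore span $Z\oplus\R\fe$, and their space of linear relations,
\[
 \mathcal C=\Big\{b\in\R^n:\sum_ib_i\fz_i=\mathbf 0,\ \sum_ib_i\xi_i=0\Big\},
\]
has dimension $n-s-1$. Choose an orthonormal basis $(b^{(l)})$ of $\mathcal C$ as a function of the pairs $(\fz_i,a_i)$, and put $\omega_l=\sum_ib_i^{(l)}\zeta_i$. Given these pairs, the $\omega_l$ are independent centred Gaussians with covariance $\Sigma_L$. Hence
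\[
 V=Z+\R\fe+\spn(\omega_1,\dots,\omega_{n-s-1})
\]
almost surely has dimension $n$.

Each generator of $V$ is a limit, as $\delta\to0$, of vectors in the data span. Indeed, $(\fx_1-\fx_2)/(\xi_1-\xi_2)\to\fe$, and subtracting $\xi_i$ times this vector from $\fx_i$ gives the limit $\fz_i$. For $b\in\mathcal C$, let
\[
 b^\delta=b-\frac{\sum_ib_i\xi_i^\delta}{\xi_1^\delta-\xi_2^\delta}\,(1,-1,0,\dots,0).
\]
Then $b^\delta\to b$, $\sum_ib_i^\delta\fz_i=\mathbf 0$ and $\sum_ib_i^\delta\xi_i^\delta=0$. Therefore
\[
 \delta^{-1}\sum_ib_i^\delta\fx_i=\sum_ib_i^\delta(\zeta_i+\delta\zeta_i')\to\sum_ib_i\zeta_i .
\]
So there are $n$ vectors in the data span that converge to a basis of $V$. As the data span has dimension at most $n$, they form a basis of it for small $\delta$, and the projection onto the data span converges to the projection onto $V$.

\medskip\noindent\emph{The limit of the residual.}
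We have $V^\perp=\Lambda\oplus H'$, where $\Lambda$ is the line in $H\cap Z^\perp$ orthogonal to all $\omega_l$. Since $\fw_*\perp H'$, the student's residual converges to the projection $\fr^{(L)}$ of $\fw_*$ onto $\Lambda$.

Let $\Gamma$ be the compression of $\Sigma_L$ to $H\cap Z^\perp$, a space of dimension $n-s$. The projections of the $\omega_l$ onto this space are the images under $\Gamma^{1/2}$ of $n-s-1$ independent standard Gaussians. The line $\Gamma^{1/2}\Lambda$ is orthogonal to these standard Gaussians, so it is uniformly distributed. Thus $\Lambda$ has the law of the line through a centred Gaussian with covariance $\Gamma^{-1}$.

Now $H\cap Z^\perp=\cN\oplus(H\cap\cE^\perp)$, and $\Gamma$ is block diagonal with respect to this decomposition. So that Gaussian can be written as $\fg+L^{-1/2}\fg'$, where $\fg$ is as in the lemma and $\fg'$ is an independent standard Gaussian on $H\cap\cE^\perp$. In this representation, $\fr^{(L)}\to\fr$ as $L\to\infty$ whenever $\fg\neq\mathbf 0$.

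\medskip\noindent\emph{The risk.}
For each $j\geq1$, an independent test input is built from $\fv_j$ with probability $p(\theta)q$. As $\delta\to0$, the teacher's score on it tends to $1$. The student's score tends to $1-(\fr^{(L)})\T\fv_j$, because $\fr^{(L)}\perp\fe$. Fatou's lemma gives
\[
 W(p,n,d)\geq p(\theta)^n\sum_{j=1}^mp(\theta)\,q\,\Pp\big[(\fr^{(L)})\T\fv_j>1\big].
\]
Letting $L\to\infty$ and applying Fatou's lemma again completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Part (a).} We follow Section~\ref{sec:upper}, replacing $F$ by $G(k,M)=\min\{1+k,M\}$ and $\Phi_p$ by $\Psi_p$, also in the definition of $\psi$. The function $G$ is nondecreasing and satisfies \eqref{eq:F}. Step~1 uses about the student only that its residual has norm at most $\rho$, which holds because $J\geq n_1$. It therefore suffices to bound the error probability, given the first block, by $C\psi/h$ when $np(b)>1$. In that case $\psi\geq G(0,np(b))=1$.

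The derivations of \eqref{eq:norm}, \eqref{eq:tail} and \eqref{eq:telescope} are unchanged. At $s=\psi$, inequality \eqref{eq:tail} reads $\min\{1+\psi,N(\psi)\}\leq\psi$. Hence $\Pp[K(a)\geq\psi]\leq\psi/n$. If $K(a)<\psi$ and $\hat\fw_j$ errs, then Lemma~\ref{lem:basic}(a) and \eqref{eq:norm} give $(\fr_j\T\fz)^2/\norm{\fz}^2\geq\rho^2/(10\psi)$. By \eqref{eq:telescope},
\[
 \sum_{j=n_1}^{n_1+h-1}\Pp[\hat\fw_j\text{ errs and }K(a)<\psi]\leq10\psi .
\]
So $\hat\fw_J$ errs with conditional probability at most $10\psi/h+\psi/n$, as required.

\medskip\noindent\emph{Part (b).} Fix $(\theta,\beta)\in D$ and write $k=k(\theta,\beta)$. Set
\[
 m=\big\lfloor\min\{n,\max\{1,k\}\}\big\rfloor,\qquad q=\min\Big\{\frac1{2n},\frac{p(\beta)}m\Big\}.
\]
Take orthonormal vectors $\fu,\fe_1,\dots,\fe_m\in\R^d$. For uniformly random signs $\sigma\in\{-1,1\}^m$, let the teacher be
\[
 \fw_\sigma=\cos\theta\,\fu+\frac{\sin\theta}{\sqrt m}\sum_{j=1}^m\sigma_j\fe_j .
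\]
The input is $\fw_\sigma$ with probability $1-p(\theta)$, each $\fe_j$ with probability $p(\theta)q$, and $\fu$ otherwise. The inputs $\fw_\sigma$ and $\fu$ have angles $0$ and $\theta$. On $D$ we have $\sin^2\theta\sec^2\beta\geq\max\{1,4k\}\geq m$, so each $\fe_j$ has angle at most $\beta$. Since $mq\leq p(\beta)$, the task is dominated by $p$.

With probability $p(\theta)^n(1-q)^n\geq p(\theta)^n/2$, the training set contains neither $\fw_\sigma$ nor $\fe_j$. On that event the labelled training set is independent of $\sigma_j$, so any learner misclassifies $\fe_j$ with probability $1/2$. Averaged over $\sigma$, and hence for some $\sigma$, the expected risk is at least
\[
 \frac{p(\theta)^{n+1}\,mq}4\geq\frac{p(\theta)^{n+1}}{32\,n}\min\{1+k,\,np(\beta)\},
\]
where we used $m\geq\min\{n,(1+k)/4\}$. Since $G(k,M)/M$ is nonincreasing in $M$, choosing a pair that attains at least half of the supremum in $\Psi_p(n+1)$ proves the claim. \qed

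\end{document}
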